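# The number of projections needed for variational inequalities on common fixed point sets of Lipschitz quasi-pseudocontractive self-mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a variational inequality with a $k$-Lipschitz continuous, $\eta$-strongly monotone operator on the common fixed points of finitely many Lipschitz quasi-pseudocontractive self-mappings of a closed convex set $\Omega$. A method starts in $\Omega$, runs forever and evaluates the mappings freely, but it can query $\Omega$ only through the metric projection. Suppose that the initial error and the norm of the operator at the solution have given bounds. We prove that, in a separable infinite-dimensional Hilbert space, the worst-case number of projections needed for a limiting distance $\varepsilon$ from the solution has the exact order

$$\varepsilon^{-2-\pi/\arcsin(\eta/k)}.$$

For minimum-norm fixed points the order is $\varepsilon^{-4}$. The upper bound is attained by a deterministic iteration and needs no demiclosedness. The lower bound holds for randomized methods and one firmly nonexpansive mapping.

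**MSC:** Primary 47J20; 47J25; secondary 47H09; 68Q17

**Keywords:** variational inequalities; hybrid steepest descent method; quasi-pseudocontractions; metric projection; lower bounds

## 1 Introduction and preliminaries

Let $H$ be a real Hilbert space and let $\Omega\subset H$ be nonempty, closed and convex. Throughout, $F:\Omega\to H$ is $k$-Lipschitz continuous and $\eta$-strongly monotone:

$$\|Fx-Fy\|\le k\|x-y\|,\qquad \langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad 0<\eta\le k.$$

A mapping $T:\Omega\to\Omega$ with a fixed point is quasi-pseudocontractive if

$$\|Tx-p\|^2\le\|x-p\|^2+\|x-Tx\|^2\quad\text{for all }x\in\Omega,\ p\in\operatorname{Fix}(T).\tag{1.1}$$

Let $T_1,\dots,T_N$ be $L$-Lipschitz mappings of this kind, where $L\ge1$, and suppose that $\mathcal F=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. Then $\mathcal F$ is closed and convex, and exactly one point $x^*\in\mathcal F$ satisfies

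$$\langle Fx^*,p-x^*\rangle\ge0\quad\text{for all }p\in\mathcal F\tag{1.2}$$

(see [1, 2]).

The projected gradient method [3] for (1.2) needs the projection onto $\mathcal F$. For nonexpansive mappings of the whole space, Yamada's hybrid steepest descent method [4] needs no projection. Zhou and Wang [1] combined it with Ishikawa's process [5] and obtained the iteration

$$\begin{cases}y_{ni}=(1-\alpha_{ni})x_n+\alpha_{ni}T_ix_n,\\ x_{n+1}=P_\Omega\big[(I-\lambda_n\mu F)\big(\beta_{n0}x_n+\sum_{i=1}^N\beta_{ni}T_iy_{ni}\big)\big].\end{cases}\tag{1.3}$$

They proved that $x_n\to x^*$ for suitable parameters, provided that each $I-T_i$ is demiclosed at zero.

A projection has thus returned in every step of (1.3). It disappears when $\Omega=H$ [1, Remark 2.1]. The Ishikawa steps never need it, because the $T_i$ map $\Omega$ into itself. One may therefore hope to replace most of the projections by further evaluations of the $T_i$. In this paper we determine how far this can be done.

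Fix $N,L,\eta,k$ and $R>0$. A *problem* consists of $\Omega,T_1,\dots,T_N,F$ as above and a point $x_1\in\Omega$ such that

$$\|x_1-x^*\|\le R,\qquad\|Fx^*\|\le kR.\tag{1.4}$$

A *method* is given $x_1$ and the constants, and it produces an infinite sequence $\{x_n\}$. Between two outputs it may ask for finitely many values $T_iz$ or $Fz$ with $z\in\Omega$, or $P_\Omega z$ with $z\in H$. It has no other access to the problem, and in particular no free membership test for $\Omega$. Its choices may depend on all earlier answers. In a randomized method they are measurable functions of these answers and a random seed.

The method has *budget* $m$ if, on every problem, it asks for at most $m$ values of $P_\Omega$ during its whole run. Put

$$E(m)=\inf_{\text{methods with budget }m}\ \sup_{\text{problems}}\ \mathbb E\Big[\limsup_{n\to\infty}\|x_n-x^*\|\Big]$$

and

$$\kappa=\frac k\eta,\qquad\phi=\arcsin\frac1\kappa,\qquad\rho=\cos\phi,\qquad s=\frac{2\phi}\pi,\qquad\gamma=2+\frac2s=2+\frac{\pi}{\arcsin(\eta/k)}.$$

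We prove that, if $H$ is separable and infinite-dimensional, then

$$E(m)\asymp R\,m^{-1/\gamma},\qquad m\ge1,\tag{1.5}$$

with constants that depend only on $\kappa$.

The upper bound comes from the following iteration. Let $\alpha=1/(L+2)$ and

$$U_i=(1-\alpha)I+\alpha T_i\big((1-\alpha)I+\alpha T_i\big),\qquad S=\frac12I+\frac1{2N}\sum_{i=1}^NU_i,\qquad G=I-\frac\eta{k^2}F.$$

Write $W(x,y)=\{p\in H:\langle x-y,p-y\rangle\le0\}$. Given $\varepsilon>0$, start from $v_1=x_1$, $C_1=H$, $K_1=\{x_1\}$. At step $n$ compute

$$y_n=P_{C_n}Gv_n,\qquad x_n=P_{K_n}y_n,\tag{1.6}$$

and apply the first rule whose condition holds.

- **(P)** If $\|y_n-x_n\|>\varepsilon^2R$, put $C_{n+1}=C_n\cap W(y_n,P_\Omega y_n)$ and $K_{n+1}=\operatorname{conv}(K_n\cup\{P_\Omega y_n\})$.
- **(F)** If $\|y_n-v_n\|>\varepsilon R$, put $v_{n+1}=x_n$.
- **(T)** Otherwise put $C_{n+1}=C_n\cap W(x_n,Sx_n)$ and $K_{n+1}=\operatorname{conv}(K_n\cup\{Sx_n\})$.

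Whatever a rule does not update is kept. The two operations in (1.6) are finite-dimensional quadratic programs in data already collected. Only rule (P) calls $P_\Omega$.

Projections onto the domain also occur in methods for minimum-norm fixed points [6]. He and Zhu [7] replace them by boundary points, which is a different kind of access to $\Omega$. In convex minimization, Thekumparampil *et al.* [8] reduce the number of projections, and Garber [9] proves lower bounds for sparse projections with free first-order calls. Those results concern function values and have no fixed point constraint. We know of no published upper or lower bound on the number of projections needed to approach $x^*$ in norm in the present setting.

Several of our tools have predecessors. Bauschke, Chen and Wang [10] accumulate half-spaces to avoid demiclosedness, and Gibali, Reich and Zalas [11] use outer half-spaces for (1.2). Calling an oracle only when its stored answers are insufficient is the idea of lazy conditional gradient methods [12]. Lemma 1.4 is an analogue, for variational inequalities, of the relaxed quasi-orthogonality of Galerkin solutions due to Feischl [13] and Feischl and Niederkofler [14]. The lower bound uses indistinguishable problems, in the tradition of Nemirovsky and Yudin [15].

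We now collect the facts needed in the proofs. The letter $c$ denotes positive constants that depend only on $\kappa$ and may change from line to line.

**Lemma 1.1** [16]

(i) *If $C$ is nonempty, closed and convex, then $C\subset W(u,P_Cu)$, and $\|u-p\|^2\ge\|u-P_Cu\|^2+\|P_Cu-p\|^2$ for $p\in C$.*

(ii) *Let $C_n$ be nonempty, closed and convex. If they decrease to a nonempty intersection $C$, or increase and their union has closure $C$, then $P_{C_n}u\to P_Cu$ for every $u\in H$.*

(iii) *Let $\Phi:H\to\mathbb R$ be continuous and convex. Its proximal mapping is characterized by $z'=\operatorname{prox}_\Phi z\iff z-z'\in\partial\Phi(z')$. It is firmly nonexpansive, and its fixed points are the minimizers of $\Phi$.*

(iv) *The subdifferential of a maximum of finitely many continuous convex functions is the convex hull of the subdifferentials of the active ones.*

**Lemma 1.2** (Kirszbraun–Valentine [17]) *A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

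**Lemma 1.3** (cf. [1, 5]) *The mapping $S:\Omega\to\Omega$ is continuous, $\operatorname{Fix}(S)=\mathcal F$, and $\mathcal F\subset W(x,Sx)$ for all $x\in\Omega$.*

*Proof* Let $p\in\mathcal F$, $y=(1-\alpha)x+\alpha T_ix$ and $d=\|x-T_ix\|$. The identity for the squared norm of a convex combination, (1.1) and the Lipschitz condition give, as in [1, (2.2), (2.3)],

$$\|y-p\|^2\le\|x-p\|^2+\alpha^2d^2,$$

$$\|y-T_iy\|^2\le(1-\alpha)\|x-T_iy\|^2-\alpha(1-\alpha-L^2\alpha^2)d^2.$$

Applying (1.1) at $y$ and using the same identity, we obtain

$$\|U_ix-p\|^2\le\|x-p\|^2-\alpha^2(1-2\alpha-L^2\alpha^2)d^2=\|x-p\|^2-2L\alpha^4d^2.$$

Since $2S-I$ is the mean of the $U_i$,

$$4\langle x-Sx,p-Sx\rangle=\|2Sx-x-p\|^2-\|x-p\|^2\le-\frac{2L\alpha^4}N\sum_i\|x-T_ix\|^2.$$

This gives $\mathcal F\subset W(x,Sx)$ and $\operatorname{Fix}(S)\subset\mathcal F$. The other assertions follow from the definition of $S$. □

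**Lemma 1.4** *Let $G:H\to H$ be $\rho$-Lipschitz, let $z_0,\dots,z_J\in H$ with $J\ge1$, and put $g_j=z_j-Gz_j$. If $\langle g_j,z_l-z_j\rangle\ge0$ whenever $j<l$, then*

$$\sum_{j=0}^{J-1}\Big[s\langle g_j,z_{j+1}-z_j\rangle+\frac{1-\rho}{4\pi}\|z_{j+1}-z_j\|^2\Big]\le eJ^{1-s}\|g_J\|\max_j\|z_j-z_J\|.$$

*Proof* Write $(1-\zeta)^s=1-\sum_{h\ge1}w_h\zeta^h$. Since $0<s\le1$, we have $w_h\ge0$, $w_1=s$ and $\sum_hw_h=1$. The numbers $r_j=1-\sum_{h\le j}w_h\ge0$ are the Taylor coefficients of $(1-\zeta)^{s-1}$. Their partial sums are those of $(1-\zeta)^{s-2}$, so

$$\sum_{j=0}^{J-1}r_j=\prod_{h=1}^{J-1}\Big(1+\frac{1-s}h\Big)\le eJ^{1-s}.$$

Set $z_j=z_J$ for all integers $j$ outside $[0,J]$. Define

$$u_j=z_j-z_J,\qquad v_j=Gz_j-Gz_J,\qquad(Du)_j=\sum_{h\ge1}w_h(u_j-u_{j+h}),$$

and $Q=\sum_j\langle u_j-v_j,(Du)_j\rangle$. The sequences $u$ and $v$ vanish outside $[0,J-1]$. On that range, $u_j-v_j=g_j-g_J$, and the hypothesis gives $\langle g_j,(Du)_j\rangle\le-s\langle g_j,z_{j+1}-z_j\rangle$. Moreover, $\sum_{j=0}^{J-1}(Du)_j=\sum_{j=0}^{J-1}r_ju_j$. Hence

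$$Q\le-s\sum_{j=0}^{J-1}\langle g_j,z_{j+1}-z_j\rangle+eJ^{1-s}\|g_J\|\max_j\|u_j\|.\tag{1.7}$$

To bound $Q$ from below, put $\hat u(\xi)=\sum_ju_je^{-\mathrm ij\xi}$ in the complexification of $H$, and define $\hat v$ likewise. Integrals are taken over $[-\pi,\pi]$ with respect to $d\xi/2\pi$. The operator $D$ has symbol $\sigma=(1-e^{\mathrm i\xi})^s$, with real part

$$a=\frac12\sum_hw_h|1-e^{\mathrm ih\xi}|^2.$$

Since $\|v_j-v_{j+h}\|\le\rho\|u_j-u_{j+h}\|$, Parseval's identity yields

$$\int a\|\hat v\|^2\le\rho^2\int a\|\hat u\|^2.\tag{1.8}$$

For $\xi\ne0$ we have $|\arg\sigma|=\phi(1-|\xi|/\pi)$. The concavity of the cosine on $[0,\phi]$ therefore gives

$$a-\rho|\sigma|\ge(1-\rho)|\sigma|\frac{|\xi|}\pi\ge\frac{1-\rho}{2\pi}|1-e^{\mathrm i\xi}|^2.\tag{1.9}$$

If $\rho>0$, it follows that

$$|\sigma|\|\hat u\|\|\hat v\|\le\frac{\rho|\sigma|}2\|\hat u\|^2+\frac a{2\rho^2}\|\hat v\|^2.$$

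By (1.8) and (1.9),

$$Q\ge\int\big(a\|\hat u\|^2-|\sigma|\|\hat u\|\|\hat v\|\big)\ge\frac12\int(a-\rho|\sigma|)\|\hat u\|^2\ge\frac{1-\rho}{4\pi}\sum_j\|u_{j+1}-u_j\|^2.$$

If $\rho=0$, then $v=0$ and the same inequalities hold. Comparison with (1.7) finishes the proof. □

**Lemma 1.5** *For every $J\ge1$ there are a separable real Hilbert space $X$, a linear operator $B$ on $X$ and nonzero points $p_1,\dots,p_J$ such that*

$$\langle Bu,u\rangle=\|u\|^2\quad(u\in X),\qquad\|B\|\le\kappa,\qquad\|p_j\|\le c,$$

*and $\langle Bp_j,p_l-p_j\rangle\ge J^{-s}$ for $j<l$.*

*Proof* If $\kappa=1$, take $X=\mathbb R$, $B=I$ and $p_j=1+j/J$.

Let $\kappa>1$, so that $s<1$. Put $\theta=(1-s)\pi/2$, so that $\kappa\cos\theta=1$. Consider the complex space $L^2((1/J,\infty),e^{-\xi}\xi^{-1-s}d\xi)$ with the real part of its inner product, and let $X$ be its orthogonal sum with $\mathbb R$. Define

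$$B(f,t)=(\kappa e^{\mathrm i\theta}f,t),\qquad p_j=\big(J^{-s/2}e^{\mathrm ij\xi},\,b(1+j/J)\big),\qquad b^2=\frac\kappa{1-s}.$$

Then $B$ has the stated properties, and $\|p_j\|^2\le1/s+4b^2$. For $h=l-j\ge1$,

$$\langle Bp_j,p_l-p_j\rangle\ge\kappa J^{-s}\operatorname{Re}\Big[e^{\mathrm i\theta}\int_{1/J}^\infty(e^{-\mathrm ih\xi}-1)e^{-\xi}\xi^{-1-s}d\xi\Big]+\frac{b^2h}J.$$

The same integral over $(0,1/J)$ has modulus at most $hJ^{s-1}/(1-s)$. Over $(0,\infty)$ it equals $s^{-1}\Gamma(1-s)(1-(1+\mathrm ih)^s)$. By the choice of $b$,

$$\langle Bp_j,p_l-p_j\rangle\ge\frac{\kappa\Gamma(1-s)}sJ^{-s}\chi(h),\qquad\chi(h)=\operatorname{Re}\big[e^{\mathrm i\theta}(1-(1+\mathrm ih)^s)\big].$$

Now $\chi(0)=0$ and, for real $h\ge0$,

$$\chi'(h)=s|1+\mathrm ih|^{s-1}\sin\big(\theta-(1-s)\arctan h\big)>0.$$

Thus $\chi(h)\ge\chi(1)>0$ for $h\ge1$. It remains to multiply all the $p_j$ by a constant depending on $\kappa$. □

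## 2 Main results

**Theorem 2.1** *Let $H$ be any real Hilbert space. There is $\varepsilon_0\in(0,1)$, depending only on $\kappa$, such that the following holds for every problem and every $\varepsilon\in(0,\varepsilon_0]$. Iteration* (1.6) *applies rule* (P) *at most $c\varepsilon^{-\gamma}$ times, and $\{x_n\}$ converges strongly to a point $\bar x\in\mathcal F$ with*

$$\|\bar x-x^*\|\le\frac{3\varepsilon R}{1-\rho}.$$

*Proof* By scaling we may take $R=1$. Lemmas 1.1 and 1.3 show inductively that $\mathcal F\subset C_n$ and $v_n,x_n\in K_n\subset\Omega$. So the iteration is well defined, and it evaluates the mappings only on $\Omega$.

The mapping $G$ is $\rho$-Lipschitz, because $\|Gx-Gy\|^2\le(1-\eta^2/k^2)\|x-y\|^2$. For the analysis, extend it to $H$ by Lemma 1.2. By (1.2) and (1.4), the vector $g^*=x^*-Gx^*$ satisfies

$$\|g^*\|\le1,\qquad\langle g^*,p-x^*\rangle\ge0\quad(p\in\mathcal F).\tag{2.1}$$

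We first count the steps of type (F). Fix any $\bar n\ge1$. Let $n_1<\dots<n_{J-1}$ be the steps of this type before $\bar n$, and put $n_0=0$ and $n_J=\bar n$. The steps $n_{j-1}<n\le n_j$ form *phase* $j$, during which $v_n$ has a constant value $a_j$. Put $D_0=H$ and $D_j=C_{n_j}$ for $j\ge1$.

Let $z_j$ be the fixed point of the contraction $P_{D_j}G$, and let $g_j=z_j-Gz_j$. Then

$$\langle g_j,p-z_j\rangle\ge0\quad(p\in D_j).\tag{2.2}$$

Taking $p=x^*$, we get

$$(1-\rho)\|x^*-z_j\|^2\le\langle g^*-g_j,x^*-z_j\rangle\le\|x^*-z_j\|.$$

Hence $\|z_j-x^*\|\le c$ and $\|g_j\|\le c$. The sets $D_j$ decrease, so Lemma 1.4 applies. With $d_j=\|z_j-z_{j-1}\|$ it gives

$$\sum_{j=1}^J\big[\langle g_{j-1},z_j-z_{j-1}\rangle+d_j^2\big]\le cJ^{1-s},\tag{2.3}$$

where all terms are nonnegative.

Put $e_j=\|a_j-z_j\|$, so that $e_1\le c$. For $j<J$ we have $\|y_{n_j}-z_j\|\le\rho e_j$. Since rule (F) is used at step $n_j$,

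$$e_{j+1}\le\rho e_j+\varepsilon^2+d_{j+1},\qquad\varepsilon<\|y_{n_j}-a_j\|\le2e_j.$$

The first inequality, Minkowski's inequality and (2.3) give $\sum_je_j^2\le c(J^{1-s}+J\varepsilon^4)$. The second, together with $\varepsilon^2\le J^{1-s}$, then gives $J\varepsilon^2\le c(J^{1-s}+J\varepsilon^4)$. If $\varepsilon_0$ is small enough, the last term can be absorbed, and $J\varepsilon^2\le cJ^{1-s}$. Therefore

$$J\le c\varepsilon^{-2/s},\qquad\sum_{j=1}^Je_j^2\le cJ^{1-s}.\tag{2.4}$$

We next count the steps of type (P). Fix a phase $j$ and put $u=Ga_j$. Let $n<n'$ be two such steps in this phase. Since $y_{n'}\in W(y_n,P_\Omega y_n)$ and $P_\Omega y_n\in K_{n'}$,

$$\|y_{n'}-y_n\|\ge\|y_{n'}-P_\Omega y_n\|\ge\|y_{n'}-x_{n'}\|>\varepsilon^2.$$

Lemma 1.1(i) gives $\|u-y_{n'}\|^2\ge\|u-y_n\|^2+\varepsilon^4$. So the phase has at most $1+\varepsilon^{-4}\Delta_j$ steps of type (P), where

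$$\Delta_j=\operatorname{dist}(u,D_j)^2-\operatorname{dist}(u,D_{j-1})^2.$$

Let $r=u-Gz_{j-1}$, so that $\|r\|\le e_j+d_j$. For every $p\in H$,

$$\|p-u\|^2=\|z_{j-1}-u\|^2-\|r\|^2+2\langle g_{j-1},p-z_{j-1}\rangle+\|p-z_{j-1}-r\|^2.$$

By (2.2), the last two terms are nonnegative on $D_{j-1}$. Taking $p=z_j\in D_j$, we deduce that

$$\Delta_j\le2\langle g_{j-1},z_j-z_{j-1}\rangle+(e_j+2d_j)^2.$$

By (2.3) and (2.4), the number of steps of type (P) up to $\bar n$ is at most

$$J+c\varepsilon^{-4}J^{1-s}\le c\varepsilon^{-2-2/s}=c\varepsilon^{-\gamma}.$$

Neither count depends on $\bar n$. Thus all sufficiently late steps have type (T), and $v_n$ is eventually equal to some $v$. Let $C=\bigcap_nC_n$ and $K=\overline{\bigcup_nK_n}\subset\Omega$. Lemma 1.1(ii) and the nonexpansiveness of projections give

$$y_n\to y=P_CGv,\qquad x_n\to\bar x=P_Ky.$$

The conditions in the rules imply $\|y-\bar x\|\le\varepsilon^2$ and $\|y-v\|\le\varepsilon$.

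For large $n$ we have $Sx_n\in K$ and $y\in W(x_n,Sx_n)$. By continuity,

$$\langle y-\bar x,S\bar x-\bar x\rangle\le0,\qquad\langle\bar x-S\bar x,y-S\bar x\rangle\le0.$$

Adding these gives $\|S\bar x-\bar x\|^2\le0$, so $\bar x\in\mathcal F$.

Finally, $x^*\in C$ implies $\langle y-Gv,y-x^*\rangle\le0$, and (2.1) with $p=\bar x$ implies $\langle g^*,y-x^*\rangle\ge-\varepsilon^2$. For $d=\|y-x^*\|$, subtraction yields

$$d^2\le\langle Gv-Gx^*,y-x^*\rangle+\varepsilon^2\le\rho(d+\varepsilon)d+\varepsilon^2.$$

Either $d\le\varepsilon$ or $(1-\rho)d\le2\varepsilon$. Since $\|\bar x-x^*\|\le d+\varepsilon^2$, the proof is complete. □

The lower bound rests on the following observation. A constraint that is violated by about $\varepsilon^2$ can move the solution by about $\varepsilon$ if it meets an edge of $\Omega$. Only a projection can reveal that edge. We arrange for about $\varepsilon^{-\gamma}$ such constraints to become visible one after another.

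**Theorem 2.2** *Let $H$ be separable and infinite-dimensional, and let $m\ge1$. For every randomized method with budget $m$ there is a problem on which*

$$\mathbb P\Big(\limsup_{n\to\infty}\|x_n-x^*\|\ge cRm^{-1/\gamma}\Big)\ge\frac14.$$

*In this problem all the $T_i$ equal one firmly nonexpansive mapping $T$, the set $\Omega$ is an intersection of two half-spaces, and $F$ is affine and independent of the method. Both $T$ and $F$ are defined on $H$, and the method may be allowed to evaluate them anywhere.*

*Proof* Multiplying $F$ by a constant and dilating the space, we see that it suffices to treat $\eta=1$, $k=\kappa$ and one value of $R$ depending only on $\kappa$. Put

$$J=\big\lceil(8m)^{1/(1+s)}\big\rceil,\qquad q=\lfloor J^s\rfloor,\qquad M=Jq,\qquad\delta=\tfrac13J^{-s}.$$

Then

$$M\ge4m,\qquad q\delta\le\tfrac13,\qquad\sqrt\delta\ge cm^{-1/\gamma}.\tag{2.5}$$

*Step 1. A family of problems.* Take $X,B,p_1,\dots,p_J$ from Lemma 1.5. Write $H=\mathbb R\oplus X\oplus Y\oplus\mathbb R$, with points $z=(t,u,y,w)$, where $Y$ has an orthonormal basis $a_1,b_1,a_2,b_2,\dots$. Let

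$$x_1=0,\qquad Fz=(t+3,Bu,y,w).$$

This operator is $\kappa$-Lipschitz and $1$-strongly monotone.

For irrational $\omega\in(0,1)$, let $I_l(\omega)$ be the closed dyadic interval of length $2^{-l}$ containing $\omega$. Put

$$\psi_\omega(w)=\sup_{l\ge1}2^{-l}\operatorname{dist}(w,I_l(\omega)).$$

This function is convex, Lipschitz and nonnegative, and it vanishes only at $\omega$. On $I_l(\omega)$ it is at most $2^{-l}|w-\omega|$. Since $\omega$ is interior to each of these intervals, $\psi_\omega'(\omega)=0$.

A *list* $\Lambda$ of length $r\in\{0,\dots,M\}$ consists of positive integers $l_1<\dots<l_r$ and positive rationals $\tau_1,\dots,\tau_r$. With $j(i)=\lceil i/q\rceil$, define

$$h_i(z)=2\delta-t-\langle Bp_{j(i)},u-p_{j(i)}\rangle-\langle a_{l_i},y\rangle,$$

$$\Phi_{\omega,\Lambda}(z)=\max\{\psi_\omega(w),\tau_1h_1(z),\dots,\tau_rh_r(z)\},\qquad T_{\omega,\Lambda}=\operatorname{prox}_{\Phi_{\omega,\Lambda}}.$$

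We omit the subscripts when they are clear. The domains are $\Omega_0=\{t\ge0\}$ and, for $r\ge1$,

$$\Omega^\pm=\Omega_0\cap\{h^\pm\le0\},\qquad h^\pm(z)=\langle a_{l_r}\mp\sqrt\delta\,b_{l_r},y\rangle-t-\delta.$$

By Lemma 1.1(iii) and (iv), the first three components of $Tz-z$ have the form $\sum_i\lambda_i(1,Bp_{j(i)},a_{l_i})$ with $\lambda_i\ge0$. So $T$ does not decrease $t$, and it changes $h^\pm$ by $\lambda_r-\sum_i\lambda_i\le0$. Thus $T$ maps each of the three domains into itself.

The point $\bar z=(1+\max_j\|p_j\|^2,0,0,\omega)$ belongs to all these domains, and $\Phi(\bar z)=0$. Hence

$$\operatorname{Fix}(T)=\{w=\omega,\ h_1\le0,\dots,h_r\le0\}.$$

On each domain, (1.2) and strong monotonicity give $\|x^*-\bar z\|\le\|F\bar z\|\le c$. So all these problems satisfy (1.4) with one $R$ depending only on $\kappa$.

*Step 2. The solutions on $\Omega^+$ and $\Omega^-$ are far apart.* Let $r\ge1$, $j=j(r)$ and $A=\{i\le r:j(i)=j\}$, so that $|A|\le q$. Choose $\nu\in[\frac12,1]$ with

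$$(\lambda-1)\|p_j\|^2=(1-\nu)\delta,\qquad\text{where }\lambda=\nu+|A|(1+\nu)\delta.\tag{2.6}$$

Such a $\nu$ exists by continuity. Indeed, at $\nu=\frac12$ the left side is nonpositive by (2.5), while at $\nu=1$ it is positive and the right side is zero. It follows that $1\le\lambda\le\frac53$. Put

$$z^\pm=\Big(0,\ \lambda p_j,\ (1+\nu)\delta\sum_{i\in A}a_{l_i}\pm\nu\sqrt\delta\,b_{l_r},\ \omega\Big).$$

Then $h^\pm(z^\pm)=0$, and (2.6) gives $h_i(z^\pm)=0$ for $i\in A$. For the other $i\le r$ we have $j'=j(i)<j$, and Lemma 1.5 gives

$$h_i(z^\pm)=2\delta-\lambda\langle Bp_{j'},p_j-p_{j'}\rangle-(\lambda-1)\|p_{j'}\|^2<0.$$

So $z^\pm\in\Omega^\pm\cap\operatorname{Fix}(T)$. Comparing components, we find

$$Fz^\pm=-(1+\nu)\delta\sum_{i\in A}\nabla h_i-\nu\nabla h_r-\nu\nabla h^\pm+(3-\lambda-\nu,0,0,\omega).$$

Every constraint used here is active at $z^\pm$, and $3-\lambda-\nu>0$. Therefore $\langle Fz^\pm,z-z^\pm\rangle\ge0$ for all $z\in\Omega^\pm\cap\operatorname{Fix}(T)$. Thus $z^\pm$ solves (1.2) on $\Omega^\pm$, and

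$$\|z^+-z^-\|=2\nu\sqrt\delta\ge\sqrt\delta.\tag{2.7}$$

*Step 3. The choice of $\omega$.* We show that some $\omega$ has the following property.

> $(*)$ For every list $\Lambda$, almost surely every value $z'=Tz$ received in the run on $(\Omega_0,T_{\omega,\Lambda})$ satisfies $\Phi_{\omega,\Lambda}(z')>0$.

Suppose that $z'=Tz$ and $\Phi(z')=0$. Along the line through $z'$ in the last coordinate direction, $\Phi$ equals $\psi_\omega$. Since $\psi_\omega'(\omega)=0$ and $z-z'\in\partial\Phi(z')$, the last coordinate of $z$ is $\omega$.

Suppose instead that $\Phi(z')>0$. The terms of $\psi_\omega$ with $l>l_0$ are at most $2^{-l_0}|w-\omega|$. For large $l_0$, deleting them does not change $\Phi$ near $z'$. Hence $z'=\operatorname{prox}_{\Phi'}z$ for the truncated function $\Phi'$. As $\omega$, $\Lambda$ and $l_0$ vary, these truncated functions form a countable family.

Fix the seed. Consider the finite histories whose answers come from $F$, from $P_{\Omega_0}$, and from proximal mappings of members of this family. There are countably many of them. So the last coordinates of the queries that follow them form a countable set $Z$, independent of $\omega$ and $\Lambda$. If a run on $(\Omega_0,T_{\omega,\Lambda})$ receives a value of $T$ at which $\Phi$ vanishes, the first such query follows one of these histories. Then $\omega\in Z$.

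Thus, for each seed, only countably many $\omega$ are exceptional. The exceptional pairs of a seed and an $\omega$ form a measurable set. Indeed, $|\psi_\omega-\psi_{\omega'}|\le4^{-l}$ when $I_l(\omega)=I_l(\omega')$, so $T_{\omega,\Lambda}z$ is continuous in $(\omega,z)$. By Fubini's theorem, almost every $\omega$ has property $(*)$. Fix one.

*Step 4. The choice of the list.* We build lists $\Lambda_0,\dots,\Lambda_M$, starting from the empty one and adding one pair at a time. Write $\Phi_r=\Phi_{\omega,\Lambda_r}$. Let $\mathcal P_r$ and $\mathcal P_r^\pm$ be the corresponding problems on $\Omega_0$ and $\Omega^\pm$. Run the method on all of them with the same seed. Let $m_r\le m$ be the number of projections that it uses on $\mathcal P_r$.

Suppose that $\Lambda_{r-1}$ is chosen. The *head* of the run on $\mathcal P_{r-1}$ is its initial part ending with the last projection, and it is empty if there is no projection. The head is finite. Let $E_r$ be the event that

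(a) every value $(t,u,y,w)$ of $P_{\Omega_0}$ in the head satisfies $|\langle a_{l_r},y\rangle|+|\langle b_{l_r},y\rangle|\le\delta$;

(b) every value $z'$ of $T$ in the head satisfies $\tau_rh_r(z')\le\Phi_{r-1}(z')$.

By Bessel's inequality, the probability of (a) tends to $1$ as $l_r\to\infty$. For fixed $l_r$, property $(*)$ shows that the probability of (b) tends to $1$ as $\tau_r\to0$. Choose first $l_r$ and then $\tau_r$ so that

$$\mathbb P(E_r)\ge1-\frac1{8m}.$$

On $E_r$, every answer in the head is also correct for $\mathcal P_r$, $\mathcal P_r^+$ and $\mathcal P_r^-$. For projections, (a) places the answer in the smaller sets $\Omega^\pm$, so it is the nearest point there too. For values of $T$, we have $\Phi_r\ge\Phi_{r-1}$ with equality at $z'$ by (b). So $z'$ still minimizes $\Phi_r+\frac12\|\cdot-z\|^2$.

Consequently, on $E_r$ the three new runs begin with this head, and $m_r\ge m_{r-1}$.

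*Step 5. Conclusion.* Let $E_r'=E_r\cap\{m_r>m_{r-1}\}$. Since $m_r-m_{r-1}\ge-m$ always,

$$m\ge\sum_{r=1}^M\mathbb E[m_r-m_{r-1}]\ge\sum_{r=1}^M\Big(\mathbb P(E_r')-\frac18\Big).$$

As $M\ge4m$, some $r$ has $\mathbb P(E_r')\le\frac38$. Then $\mathbb P(E_r\setminus E_r')\ge\frac12$.

On $E_r\setminus E_r'$, the run on $\mathcal P_r$ makes no projection after the head. The problems $\mathcal P_r$ and $\mathcal P_r^\pm$ have the same $T$ and $F$, so the three infinite runs coincide. By (2.7), their common output satisfies $\limsup_n\|x_n-z^\pm\|\ge\sqrt\delta/2$ for at least one sign. For one fixed sign this has probability at least $\frac14$. Now (2.5) completes the proof. □

**Remark 2.1** Theorem 2.2 remains true, with probability $\frac18$, if only the expected number of projections is at most $m$ on each problem. Freeze the output when the method asks for projection number $8m+1$. By Markov's inequality, this changes the run with probability at most $\frac18$.

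**Remark 2.2** Theorem 2.1 bounds the number of projections over the whole run. It gives no bound on the number of steps of type (T) needed to come close to $\bar x$.

In the following corollaries, $H$ is separable and infinite-dimensional.

**Corollary 2.1** *Estimate* (1.5) *holds. It is unchanged if the $T_i$ are additionally required to be pseudocontractive, strictly pseudocontractive or nonexpansive, or if each $I-T_i$ is required to be demiclosed at zero.*

*Proof* For large $m$, apply Theorem 2.1 with $c\varepsilon^{-\gamma}=m$. For the remaining $m$, use the constant sequence $x_1$. The lower bound follows from Theorem 2.2, since every mapping $T$ in its proof is firmly nonexpansive and so has all the listed properties. □

**Corollary 2.2** *Restrict the problems to those with $F=\nabla f|_\Omega$, where $\nabla f$ is $k$-Lipschitz continuous and $\eta$-strongly monotone on all of $H$. Then $E(m)\asymp Rm^{-1/4}$, with constants depending only on $\kappa$.*

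*Proof* In the proof of Theorem 2.1, use the extension $G=I-\mu\nabla f$ with $\mu=\eta/k^2$. Strong convexity gives

$$\sum_{j=1}^J\Big[\langle g_{j-1},z_j-z_{j-1}\rangle+\frac{\mu\eta}2d_j^2\Big]\le\mu\big(f(z_J)-f(z_0)\big)\le\langle g_J,z_J-z_0\rangle\le c.$$

Thus (2.3), and with it the rest of that proof, holds with $s=1$. For the lower bound, use Theorem 2.2 with $k=\eta$. Its operator has the form $Fz=\eta(z-z_0)$, which is a gradient. □

**Corollary 2.3** *For the minimum-norm common fixed point, that is, for $F=I$ and $k=\eta=1$, we have $E(m)\asymp Rm^{-1/4}$ with absolute constants.*

*Proof* The upper bound is the case $\kappa=1$ of Corollary 2.1. For the lower bound, a translation of the space turns the operator of Theorem 2.2 into $I$. □

## 3 Numerical example

**Example 3.1** By Corollaries 2.1 and 2.2, the worst-case number of projections for limiting error $\varepsilon R$ is of the order of a power of $1/\varepsilon$. Table 1 evaluates the exponent for several ratios $k/\eta$.

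**Table 1 The optimal exponent in the number of projections**

| $k/\eta$ | $1$ | $2/\sqrt3$ | $\sqrt2$ | $2$ | $5$ | $10$ |
|---|---|---|---|---|---|---|
| Gradient operators | 4 | 4 | 4 | 4 | 4 | 4 |
| General operators | 4 | 5 | 6 | 8 | ≈ 17.60 | ≈ 33.36 |

For gradients, the ratio $k/\eta$ affects only the constant. For general operators, and already for affine ones, it enters the exponent, which is asymptotic to $\pi k/\eta$. Hence no modification of (1.3) within our model has a projection count that is polynomial in $1/\varepsilon$ with a degree independent of $k/\eta$.
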